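\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\Ln}[2]{\Vert #1 \Vert_{\mathcal{L}_{#2}}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Transient Performance Gap and Distributed Near-Optimal Control with Unknown Constant Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system with a quadratic cost and an unknown constant disturbance can be driven to its optimal steady state, with a transient cost that exceeds the overtaking optimal one by a gap inversely proportional to the control gain. The existing controller is centralized, needs an extra stability assumption, and is not known to be the best possible. In this paper, we determine the best possible law for every stabilizable and detectable system with a known model and a measured state. Among all deterministic causal controllers whose peak gain from measurement noise to the input is at most $g$, the infimum of the worst-case gap is $\gamma^3/(3g)+O(g^{-2})$, where $\gamma$ is the norm of the optimal feedforward gain. The upper bound is achieved by a linear time-invariant controller that reaches the optimal steady state exactly. On a network with local inputs, local disturbances and ideal links, this controller uses only local model data, three common parameters, and $O(\log g)$ signals per local state on each link. The constants depend on norm bounds and on stabilizability and detectability margins, but not otherwise on the size or topology of the network. On long path graphs, linear time-invariant controllers need this logarithmic number of signals.
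\end{abstract}

\section{Introduction}

When a disturbance moves the best operating point of a plant, the controller has to find the new point and bring the plant there cheaply. Feedback-based optimization deals with the first task by running an optimization algorithm in the loop \cite{hauswirth,lawrence}, and estimators can remove its need for a timescale separation \cite{yousefi}. For the second task, the accumulated cost is generally infinite, so controllers are compared in the sense of \emph{overtaking optimality} \cite{artstein}.

Li, Wang, Liu, Cao and Yang \cite{li} treat the two tasks together for a linear time-invariant (LTI) system with a quadratic cost and an unknown constant disturbance. They combine the linear quadratic regulator (LQR) gain with primal-dual dynamics for the steady-state problem. Their main theorem \cite[Theorem 3]{li} computes the cost gap to the overtaking optimal controller that knows the disturbance, and it follows that multiplying the gains by $k$ divides the gap by $k$. Three questions remain. First, the primal-dual dynamics is assumed to be asymptotically stable \cite[Assumption 2]{li}, which can fail even for a double integrator. Second, a large gain amplifies measurement noise, and it is not known whether another controller has a smaller gap at the same amplification. Third, the controller is centralized, and a distributed version is posed as future work in \cite{li}.

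Concerning the second question, a reset of the controller state recovers the optimal regulator from exact data in \cite{dinh}, but the cost incurred before the reset remains and noisy data are not covered by the guarantee. The conflict between accuracy and noise is well understood for differentiators, where the criterion is the pointwise estimation error \cite{stechkin,seeber}. Here the criterion is an accumulated closed-loop cost.

Concerning the third question, truncating the discrete-time LQR gain to $\kappa$ hops causes a loss exponentially small in $\kappa$ on graphs of subexponential growth \cite{shin}; see also \cite{zhang}. System level synthesis gives resource bounds independent of the network size on graphs of polynomial growth \cite{zhou}. The Riccati equation can also be solved cooperatively \cite{malladi}. Another line of work runs a solver for a finite-horizon problem as a dynamic controller \cite{yoshida,nicotra}. These works do not address the overtaking gap caused by an unknown constant disturbance.

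This paper answers the three questions, assuming as in \cite{li} that the model is known, the state is measured and the disturbance is constant. The contributions are the following.
\begin{itemize}
\item We construct a controller that reaches the optimal steady state with a gap of order $1/k$ for all large gains $k$, under stabilizability and detectability alone (Theorems \ref{thm_stab} and \ref{thm_perf}). It does not use the Riccati solution. On any graph with local inputs, local disturbances and ideal links, it needs only local model data and communication between neighbors.
\item We find the sharp form of the inverse law. Over all deterministic causal controllers with noise gain at most $g$, including centralized, nonlinear and time-varying ones, the infimum of the worst-case gap is
\[
\frac{\gamma^3}{3g}+O(g^{-2}),
\]
with $\gamma$ given in \eqref{eq_F}. The distributed controller achieves this expansion (Theorems \ref{thm_lower} and \ref{thm_main}).
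\item The controller sends $O(\log g)$ signals per local state over each link. We show that on long path graphs no LTI controller achieves a gap of order $1/g$ with $o(\log g)$ signals (Theorem \ref{thm_comm}).
\end{itemize}

Several ingredients come from earlier work. The gap identity in Lemma \ref{lem_gap} is from \cite{li}. Feeding forward a disturbance estimate is classical \cite{johnson}, and so is the Cayley transform of a Hamiltonian matrix \cite{bini}. Bounds on optimality systems that are uniform in the horizon appear in \cite{grune,shin}. Finite differences as extremal differentiators, and the use of noise to make two signals indistinguishable, are familiar from \cite{stechkin,seeber}. The link between interconnection signals and off-diagonal ranks underlies \cite{rice}.

Section II formulates the problem, and Section III collects properties of the overtaking optimal controller. Section IV gives the new controller and proves its stability. Section V contains the upper and lower bounds. Section VI works out three examples, and Section VII concludes.

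\section{Problem Formulation}
This section fixes the notation, recalls three standard facts, and defines the quantities to be optimized.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{u}_R=\sqrt{u^TRu}$, and $\col(\cdot)$ for stacking. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. The $\mathcal{L}_p$ norm of a signal on $[0,\infty)$ is $\Ln{\cdot}{p}$, and $(\varphi*z)(t)=\int_0^t\varphi(s)z(t-s)ds$.

\subsection{Preliminaries}
\subsubsection{Stabilizability and detectability}
A pair $(A,B)$ is stabilizable if and only if $AX+XA^T\prec BB^T$ for some $X\succ0$ \cite[Lecture 14]{hespanha}. Transposition gives the test for detectability.

\subsubsection{Algebraic Riccati equation}
Let $Q\succeq0$, $R\succ0$ and $W:=BR^{-1}B^T$. If $(A,B)$ is stabilizable and $(A,Q)$ is detectable, then
\begin{equation}\label{eq_are}
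PA+A^TP-PWP+Q=0
\end{equation}
has exactly one solution $P\succeq0$, and $M:=A-WP$ is Hurwitz \cite{kucera}. We put $K:=R^{-1}B^TP$.

\subsubsection{$\mathcal{L}_p$ bounds}
Let $\dot z=k\mathcal{A}z+\delta$, where $k>0$ and $\norm{e^{\mathcal{A}t}}\le ae^{-t/a}$. For $p\in\{2,\infty\}$, Young's convolution inequality gives
\begin{equation}\label{eq_young}
\Ln{z}{p}\le a'\big(k^{-1/p}\norm{z(0)}+k^{-1}\Ln{\delta}{p}\big),
\end{equation}
where $a'$ depends only on $a$. The same bound holds on every interval $[0,T]$. Moreover, $z(t)\to0$ if $\delta\in\mathcal{L}_2$.

\subsection{Problem description}
The plant and its measurement are
\begin{equation}\label{eq_plant}
\dot x=Ax+Bu+w,\qquad x_\nu=x+\nu,
\end{equation}
where $x\in\mathbb{R}^n$, $x(0)=x_0$, and $w=Cd$ with $d$ constant and unknown. The noise $\nu$ is bounded and continuous. Let $\Pi$ be the orthogonal projector onto $\range(C)$. With $Q\succeq0$ and $R\succ0$, the costs are
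\[
f(x,u)=\tfrac12(x^TQx+u^TRu),\quad J_T(u)=\int_0^Tf(x,u)dt.
\]

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(A,Q)$ is detectable.
\end{assumption}

Assumption \ref{ass} is in force throughout. By the tests above, there are $L\ge1$ and matrices $0\preceq X_o,X_c\preceq LI$ with
\begin{equation}\label{eq_L}
\begin{gathered}
\norm{A},\ \norm{Q},\ \norm{W}\le L,\\
A^TX_o+X_oA\preceq Q-L^{-1}I,\\
AX_c+X_cA^T\preceq W-L^{-1}I.
\end{gathered}
\end{equation}
The matrices $X_o,X_c$ serve only in the analysis. \emph{The letter $c$ denotes a positive constant that depends only on $L$} and may change between occurrences. Numbered constants $c_0,c_1,\dots$ are fixed and also depend only on $L$.

The vectors $x,u,d$ are partitioned among the nodes of an undirected graph, with $n_i$ states at node $i$. A node may have no input. The matrices $B,C,R$ are block diagonal, and the blocks $A_{ij},Q_{ij}$ vanish unless $i$ and $j$ are equal or adjacent. The graph may consist of one node, so every system considered in \cite{li} is included.

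By \cite[Lemma 1]{li}, $f$ has a unique minimizer $(\bar x,\bar u)$ subject to $Ax+Bu+w=0$. It is determined by $\bar u=-R^{-1}B^T\bar\lambda$ and
\begin{equation}\label{eq_kkt}
H\begin{bmatrix}\bar x\\ \bar\lambda\end{bmatrix}=-\begin{bmatrix}w\\0\end{bmatrix},\qquad
H:=\begin{bmatrix}A&-W\\-Q&-A^T\end{bmatrix}.
\end{equation}
We write $\bar x(w),\bar\lambda(w)$ when the linear dependence on $w$ matters. If $w$ is known, the feedback $u^*=-K(x-\bar x)+\bar u$ is overtaking optimal \cite[Theorem 1]{li}. That is, $\limsup_{T\to\infty}(J_T(u^*)-J_T(u))\le0$ for every bounded trajectory $(x,u)$ starting from $x_0$.

\begin{definition}\label{def_adm}
A controller $\cK$ maps continuous signals $x_\nu$ to measurable, locally bounded signals $u$, so that $u|_{[0,t]}$ depends only on $x_\nu|_{[0,t]}$. It is \emph{admissible} if, for all $(x_0,w,\nu)$, the closed loop has exactly one solution on every interval $[0,T]$, and $x,u$ are bounded on $[0,\infty)$ when $\nu=0$. Its \emph{noise gain} $\cN(\cK)$ is the least $g\in[0,\infty]$ such that the closed-loop inputs satisfy
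\[
\norm{u_{x_0,w,\nu}(t)-u_{x_0,w,0}(t)}_R\le g\Ln{\nu}{\infty}
\]
for all $x_0$, $w\in\range(C)$, $\nu$ and $t\geq 0$.
\end{definition}

\begin{definition}\label{def_gap}
For an admissible controller and $\nu=0$, the \emph{gap} is $G(x_0,w):=\lim_{T\to\infty}(J_T(u)-J_T(u^*))$. The worst-case gap $\Delta(\cK)$ is the supremum of $G(x_0,w)$ over $\norm{x_0}\le1$ and $w\in\range(C)$ with $\norm{w}\le1$. Finally,
\[
\Delta^*(g):=\inf\{\Delta(\cK):\cK\text{ admissible},\ \cN(\cK)\le g\}.
\]
\end{definition}

The limit exists in $[0,\infty]$ by Lemma \ref{lem_gap} below. We look for one controller that meets three goals.
\begin{itemize}
\item \textbf{P1}: Convergence of $(x,u)$ to $(\bar x,\bar u)$ when $\nu=0$.
\item \textbf{P2}: Noise gain at most $g$, and a worst-case gap that matches $\Delta^*(g)$ to leading order as $g\to\infty$.
\item \textbf{P3}: An implementation with local model data and communication between neighbors.
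\end{itemize}

\section{Overtaking Optimal Controller}
We first express the gap as a distance from the optimal feedback law. Define
\begin{equation}\label{eq_F}
F:=R^{-1}B^TM^{-T}P,\qquad \gamma:=\norm{R^{1/2}F\Pi},
\end{equation}
and, along any trajectory of \eqref{eq_plant},
\[
\tilde x:=x-\bar x,\qquad v:=R^{1/2}(u+Kx-Fw).
\]

\begin{lemma}\label{lem_gap}
We have $Fw=K\bar x+\bar u$, so that $u^*=-Kx+Fw$ and
\begin{equation}\label{eq_xt}
\dot{\tilde x}=M\tilde x+BR^{-1/2}v.
\end{equation}
For every admissible controller, $G(x_0,w)=\frac12\Ln{v}{2}^2$.
\end{lemma}
\begin{proof}
By \eqref{eq_are} and \eqref{eq_kkt}, $M^T(P\bar x-\bar\lambda)=-P(A\bar x-W\bar\lambda)=Pw$. This gives $Fw=K\bar x+\bar u$, and \eqref{eq_xt} follows. Let $V=\frac12\tilde x^TP\tilde x+\bar\lambda^T\tilde x$. Completing the square as in \cite[Appendix]{li} gives
\[
f(x,u)-f(\bar x,\bar u)+\dot V=\tfrac12\norm{v}^2 .
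\]
Under $u^*$ we have $v=0$ and $V\to0$. If $v\in\mathcal{L}_2$, then $V\to0$ by \eqref{eq_xt}, and integration proves the claim. If $v\notin\mathcal{L}_2$, then $G=\infty$ because $V$ is bounded.
\end{proof}

The next lemma is the reason why our constants do not depend on the dimension.

\begin{lemma}\label{lem_unif}
Let $\alpha=1/(2L^4)$, $\Phi=(I-M)^{-1}(I+M)$ and
\[
Z=\begin{bmatrix}\alpha X_o&I\\ I&-\alpha X_c\end{bmatrix}.
\]
\begin{enumerate}
\item $\norm{Z}\le2$, and $z^TZHz\le-\norm{z}^2/(8L^5)$ for all $z$.
\item $\norm{H^{-1}}$, $\norm{P}$, $\norm{M}$, $\norm{M^{-1}}$ and $\gamma$ are at most $c$.
\item $\norm{e^{Mt}}\le ce^{-t/c}$ for $t\ge0$, and $\norm{\Phi^j}\le ce^{-j/c}$ for integers $j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $\norm{Z}\le1+\alpha L\le2$. For $z=\col(\xi,\psi)$,
\begin{align*}
z^TZHz={}&-\xi^TQ\xi-\psi^TW\psi\\
&+\alpha(\xi^TX_oA\xi+\psi^TX_cA^T\psi)\\
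&+\alpha(\psi^TX_cQ\xi-\xi^TX_oW\psi).
\end{align*}
Put $\sigma=\xi^TQ\xi+\psi^TW\psi\ge0$. By \eqref{eq_L}, the second line is at most $\frac\alpha2(\sigma-\norm{z}^2/L)$, and the third line is at most $\frac12\sigma+\frac12\alpha^2L^3\norm{z}^2$. Adding these bounds proves 1), which implies $\norm{H^{-1}}\le16L^5$.

Equation \eqref{eq_are} can be written as
\begin{equation}\label{eq_inv}
H\col(I,P)=\col(I,P)M.
\end{equation}
Hence $z(t)=\col(I,P)e^{Mt}\xi$ solves $\dot z=Hz$ and tends to zero. Integrating the derivatives of $\norm{z}^2$ and $z^TZz$, and using $\norm{H}\le2L$ and $X_c\succeq0$, we obtain
\begin{align*}
\frac{\norm{z(0)}^2}{4L}\le\Ln{z}{2}^2&\le4L^5z(0)^TZz(0)\\
&\le12L^5\norm{\xi}\norm{z(0)}.
\end{align*}
Thus $\norm{z(0)}\le c\norm{\xi}$. It follows that $\norm{P},\norm{M}\le c$ and that $X:=\int_0^\infty e^{M^Tt}e^{Mt}dt\preceq cI$. Integrating the derivative of $\norm{e^{Mt}\xi}^2$ gives $X\succeq I/(2\norm{M})$. Since $M^TX+XM=-I$, the bound on $e^{Mt}$ follows. It bounds $M^{-1}=-\int_0^\infty e^{Mt}dt$, and then $\gamma$, because $\norm{BR^{-1/2}}^2=\norm{W}\le L$.

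Finally, let $s=\xi+\Phi\xi$. Then $\Phi\xi-\xi=Ms$ and $2\xi=(I-M)s$, so
\[
\norm{\Phi\xi}_X^2-\norm{\xi}_X^2=s^TXMs=-\tfrac12\norm{s}^2\le-\norm{\xi}_X^2/c .
\]
Iteration gives the bound on $\Phi^j$.
\end{proof}

\section{Near-optimal Controller}
The law $u^*=-Kx+Fw$ contains the unknown vector $w$ and two matrices that are generally dense. In this section, we replace $w$ by a local estimate and generate the products with $K$ and $F$ by sparse dynamics.

\subsection{Near-optimal controller design}
The parameters are a gain $k>0$ and two integers $q,r\ge1$. Put
\begin{equation}\label{eq_par}
\ell:=k/q,\qquad h:=q/\ell=q^2/k .
\end{equation}
The disturbance observer is
\begin{subequations}\label{eq_obs}
\begin{align}
\dot{\hat x}&=Ax_\nu+Bu+\omega_0,\qquad \omega_0=\ell(x_\nu-\hat x),\\
\dot\omega_j&=\ell(\omega_{j-1}-\omega_j),\qquad j=1,\dots,q,\\
\hat w&=\Pi(\omega_1+\dots+\omega_q)/q,
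\end{align}
\end{subequations}
with $\hat x(0)=x_\nu(0)$ and $\omega_j(0)=0$. For large $q$, it approximates the average of $\dot x_\nu-Ax_\nu-Bu$ over a window of length $h$.

Next, let $z_j=\col(\xi_j,\psi_j)\in\mathbb{R}^{2n}$ and $\zeta=\col(y,\lambda,z_0,\dots,z_r)$, where $y,\lambda\in\mathbb{R}^n$. Consider the equations
\begin{subequations}\label{eq_lin}
\begin{align}
H\col(y,\lambda)&=-\col(\hat w,0),\label{eq_lin_a}\\
\col(y+\xi_0,\psi_r)&=\col(x,0),\label{eq_lin_b}\\
(I-H)z_{j+1}-(I+H)z_j&=0,\quad 0\le j<r.\label{eq_lin_c}
\end{align}
\end{subequations}
We abbreviate this square system as $\cT\zeta=\beta(x,\hat w)$, where $\beta$ is linear and preserves norms. Equation \eqref{eq_lin_a} is the steady-state condition \eqref{eq_kkt}. Equation \eqref{eq_lin_c} is the midpoint rule with step $2$ for $\dot z=Hz$. The step need not be small, since this rule preserves the subspace in \eqref{eq_inv} exactly.

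\begin{lemma}\label{lem_T}
For every $r\ge1$, $\cT$ is invertible and $\norm{\cT},\norm{\cT^{-1}}\le c$. The solution of \eqref{eq_lin} satisfies $y=\bar x(\hat w)$, $\lambda=\bar\lambda(\hat w)$ and $\psi_0=P_r(x-y)$, for a matrix $P_r$ with $\norm{P_r-P}\le ce^{-r/c}$.
\end{lemma}
\begin{proof}
Each block row and block column of $\cT$ has a bounded number of nonzero blocks, each of norm at most $c$. Hence $\norm{\cT}\le c$.

For arbitrary $z_0,\dots,z_r$, let $\delta_j$ be the left side of \eqref{eq_lin_c}. We claim that
\begin{equation}\label{eq_chain}
\sum_{j=0}^r\norm{z_j}^2\le c\Big(\norm{\xi_0}^2+\norm{\psi_r}^2+\sum_{j=0}^{r-1}\norm{\delta_j}^2\Big).
\end{equation}
Replacing $\xi_0$ and $\psi_r$ by zero changes only $\delta_0$ and $\delta_{r-1}$, by at most $c(\norm{\xi_0}+\norm{\psi_r})$. We may therefore assume $\xi_0=\psi_r=0$. With $s_j=z_j+z_{j+1}$, we have $z_{j+1}-z_j=Hs_j+\delta_j$. As $Z$ is symmetric,
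\begin{align*}
\sum_js_j^TZ(Hs_j+\delta_j)&=z_r^TZz_r-z_0^TZz_0\\
&=\alpha\xi_r^TX_o\xi_r+\alpha\psi_0^TX_c\psi_0\ge0 .
\end{align*}
Lemma \ref{lem_unif} and the Cauchy--Schwarz inequality give $\sum\norm{s_j}^2\le(16L^5)^2\sum\norm{\delta_j}^2$. The vectors $2z_{j+1}$ and $2z_j$ equal $s_j\pm(Hs_j+\delta_j)$, so \eqref{eq_chain} follows.

For any $\zeta$, the bound on $H^{-1}$ gives $\norm{\col(y,\lambda)}\le c\norm{\cT\zeta}$. The rows in \eqref{eq_lin_b} then give $\norm{\col(\xi_0,\psi_r)}\le c\norm{\cT\zeta}$. By \eqref{eq_chain}, $\norm{\zeta}\le c\norm{\cT\zeta}$, which bounds $\cT^{-1}$.

In the solution of \eqref{eq_lin}, $y$ and $\lambda$ are given by \eqref{eq_kkt}, and $\psi_0$ is a linear function $P_r\xi_0$ of $\xi_0=x-y$ by \eqref{eq_chain}. By \eqref{eq_inv}, the sequence $z_j^\infty=\col(I,P)\Phi^j\xi_0$ also satisfies \eqref{eq_lin_c}. Applying \eqref{eq_chain} to $z_j-z_j^\infty$ yields
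\[
\norm{\psi_0-P\xi_0}\le c\norm{P\Phi^r\xi_0}\le ce^{-r/c}\norm{\xi_0}.\qedhere
\]
\end{proof}

We solve \eqref{eq_lin} online by the primal-dual flow of the function $\eta^T(\cT\zeta-\beta)-\frac12\norm{\eta}^2$:
\begin{subequations}\label{eq_ctrl}
\begin{align}
\dot\zeta&=-k\cT^T\eta,&\zeta(0)&=0,\\
\dot\eta&=k\big(\cT\zeta-\beta(x_\nu,\hat w)-\eta\big),&\eta(0)&=0,\\
u&=-R^{-1}B^T(\lambda+\psi_0).
\end{align}
\end{subequations}
The controller \eqref{eq_obs}, \eqref{eq_ctrl} is denoted by $\cK_{k,q,r}$.

\begin{remark}\label{rem_local}
The controller state is a stack of vectors in $\mathbb{R}^n$, and node $i$ stores block $i$ of each. The matrices $W$ and $\Pi$ are block diagonal, so nodes are coupled only through single multiplications by $A$, $A^T$ or $Q$. Besides $k,q,r$, node $i$ thus needs only its blocks of $B,C,R$ and the blocks $A_{ij},A_{ji},Q_{ij}$. It stores $(4r+q+9)n_i$ scalars, and sends each neighbor its $(4r+9)n_i$ entries of $x_\nu,\zeta,\eta$. This is \textbf{P3}. The links are taken to be free of noise and delay.
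\end{remark}

\subsection{Asymptotic stability}
Put $\tilde w:=\hat w-w$, and define the solver error and the input error by
\begin{align*}
e&:=\col\big(\zeta-\cT^{-1}\beta(x,\hat w),\ \eta\big),\\
\varepsilon&:=R^{1/2}(u+Kx-F\hat w).
\end{align*}
Then
\begin{equation}\label{eq_v}
v=R^{1/2}F\tilde w+\varepsilon .
\end{equation}

\begin{lemma}\label{lem_track}
There is $c_0\ge2$ with the following property. If $k\ge c_0$ and $r\ge c_0\ln k$, then for $p\in\{2,\infty\}$ and arbitrary initial states of the plant and the controller,
\begin{align}
\Ln{\varepsilon}{p}\le{}&c\big(k^{-1/p}\norm{e(0)}+\Ln{\nu}{p}\big)\nonumber\\
&+\frac ck\big(\norm{\tilde x(0)}+\Ln{\tilde w}{p}+\Ln{\dot{\hat w}}{p}\big).\label{eq_track}
\end{align}
\end{lemma}
\begin{proof}
Let $e_\lambda$ and $e_\psi$ be the components of $e$ that correspond to $\lambda$ and $\psi_0$. Lemmas \ref{lem_gap} and \ref{lem_T} give
\begin{equation}\label{eq_eps}
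\varepsilon=-R^{-1/2}B^T\big[(P_r-P)(\tilde x-\bar x(\tilde w))+e_\lambda+e_\psi\big].
\end{equation}
For $c_0$ large, $\norm{P_r-P}\le c/k$, and therefore
\begin{equation}\label{eq_b1}
\norm{\varepsilon}\le c\norm{e}+\frac ck(\norm{\tilde x}+\norm{\tilde w}).
\end{equation}
The solver error obeys
\begin{equation}\label{eq_e}
\dot e=k\cS e-\begin{bmatrix}\cT^{-1}\beta(\dot x,\dot{\hat w})\\ k\beta(\nu,0)\end{bmatrix},\quad
\cS=\begin{bmatrix}0&-\cT^T\\ \cT&-I\end{bmatrix}.
\end{equation}
By a singular value decomposition of $\cT$, the matrix $\cS$ is orthogonally similar to a direct sum of blocks $\left[\begin{smallmatrix}0&-\sigma\\ \sigma&-1\end{smallmatrix}\right]$ with $1/c\le\sigma\le c$. These blocks form a compact set of Hurwitz matrices, so $\norm{e^{\cS t}}\le ce^{-t/c}$.

Take all signal norms on $[0,T]$, where they are finite. Applying \eqref{eq_young} to \eqref{eq_e}, and to \eqref{eq_xt} with \eqref{eq_v}, gives
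\begin{align*}
\Ln{e}{p}&\le c\big(k^{-1/p}\norm{e(0)}+\Ln{\nu}{p}\big)\\
&\quad+\frac ck\big(\Ln{\dot x}{p}+\Ln{\dot{\hat w}}{p}\big),\\
\Ln{\tilde x}{p}+\Ln{\dot x}{p}&\le c\big(\norm{\tilde x(0)}+\Ln{\tilde w}{p}+\Ln{\varepsilon}{p}\big).
\end{align*}
Substitution in \eqref{eq_b1} gives \eqref{eq_track} with an extra term $(c/k)\Ln{\varepsilon}{p}$ on the right. For $c_0$ large, its coefficient is at most $1/2$, and it can be moved to the left. Now let $T\to\infty$.
\end{proof}

\begin{theorem}\label{thm_stab}
Under Assumption \ref{ass}, let $q\ge1$, $k\ge c_0$ and $r\ge c_0\ln k$. For $\nu=0$ and every constant $d$, the closed loop \eqref{eq_plant}, \eqref{eq_obs}, \eqref{eq_ctrl} has a globally exponentially stable equilibrium, at which $(x,u)=(\bar x,\bar u)$.
\end{theorem}
\begin{proof}
The vector $\col(\tilde x,\omega_0-w,\dots,\omega_q-w,e)$ is an invertible affine function of the closed-loop state. We have $\dot\omega_0=\ell(w-\omega_0)$ and $\Pi w=w$. Together with \eqref{eq_xt}, \eqref{eq_v}, \eqref{eq_eps} and \eqref{eq_e}, this shows that the vector obeys a homogeneous LTI equation.

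From any initial state, every $\omega_j$ tends to $w$ exponentially. Thus $\tilde w,\dot{\hat w}\in\mathcal{L}_2$. By Lemma \ref{lem_track} and the last two estimates in its proof, $\varepsilon,\tilde x,e\in\mathcal{L}_2$. All solutions of the homogeneous equation are therefore square integrable, so its matrix is Hurwitz. At its equilibrium $\tilde x=0$ and $v=0$, which gives $u=\bar u$.
\end{proof}

Hence $\cK_{k,q,r}$ is admissible and achieves \textbf{P1}, with no counterpart of \cite[Assumption 2]{li}.

\section{Transient Performance Analysis}
We analyze the observer in Section V-A and the whole controller in Section V-B. Section V-C proves the matching lower bound and the main result. Section V-D discusses communication.

\subsection{Performance of the observer}
Let $\phi_j(t)=\ell^jt^{j-1}e^{-\ell t}/(j-1)!$, which is a probability density on $[0,\infty)$ with mean $j/\ell$. Define
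\[
\varphi:=\frac1q\sum_{j=1}^q\phi_{j+1},\qquad E(t):=\int_t^\infty\varphi(s)ds .
\]

\begin{lemma}\label{lem_obs}
For any input $u$, the observer \eqref{eq_obs} has the following properties.
\begin{enumerate}
\item If $\nu=0$, then $\tilde w(t)=-E(t)w$ and $\Ln{\dot{\hat w}}{2}\le h^{-1/2}\norm{w}$. Moreover,
\begin{equation}\label{eq_E}
\frac h3\le\Ln{E}{2}^2\le\frac h3\Big(1+\frac5q\Big).
\end{equation}
\item If $w=0$ and $\nu$ is continuously differentiable with $\Ln{\nu}{\infty}\le1$, then
\[
\Ln{\hat w}{\infty}\le\frac2h+L,\qquad \Ln{\dot{\hat w}}{\infty}\le\frac2h(2\ell+L).
\]
In addition, there is a signal $\chi$ with $\chi(0)=0$, $\Ln{\chi}{\infty}\le2$ and $\Ln{\hat w-\dot\chi}{\infty}\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\dot\omega_0=\ell(w+\dot\nu-A\nu-\omega_0)$ and $\omega_0(0)=0$. Hence
\begin{equation}\label{eq_conv}
\hat w=\Pi\,\varphi*(w+\dot\nu-A\nu).
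\end{equation}
Since $\dot\phi_{j+1}=\ell(\phi_j-\phi_{j+1})$, we have $\dot\varphi=(\phi_1-\phi_{q+1})/h$. Also $\varphi(0)=0$. It follows that $\Ln{\dot\varphi}{1}\le2/h$ and $0\le\varphi\le1/h$.

For $\nu=0$, \eqref{eq_conv} gives $\tilde w=-Ew$ and $\dot{\hat w}=\varphi w$, and $\int\varphi^2\le1/h$. The inequality $E(t)\ge1-t/h$ on $[0,h]$ gives the lower bound in \eqref{eq_E}. For the upper bound, draw $j$ uniformly from $\{1,\dots,q\}$ and then $\tau$ with density $\phi_{j+1}$. Let $(j',\tau')$ be an independent copy. Then $E(t)^2=\Pr(\min(\tau,\tau')>t)$. Jensen's inequality, conditional on $(j,j')$, yields
\begin{align*}
\Ln{E}{2}^2&=\mathbb{E}\min(\tau,\tau')\le\frac{1+\mathbb{E}\min(j,j')}{\ell}\\
&=\frac hq\Big(1+\frac{(q+1)(2q+1)}{6q}\Big)\le\frac h3\Big(1+\frac5q\Big).
\end{align*}

For 2), extend $\nu$ to negative times by the value $\nu(0)$. Integration by parts gives
\begin{align*}
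(\varphi*\dot\nu)(t)&=\int_0^\infty\dot\varphi(s)\nu(t-s)ds,\\
(\phi_1*\dot\nu)(t)&=\ell\nu(t)-\ell\int_0^\infty\phi_1(s)\nu(t-s)ds .
\end{align*}
The first identity bounds $\hat w$. The second gives $\Ln{\omega_0}{\infty}\le2\ell+L$, and the same bound holds for $\omega_q=\phi_q*\omega_0$. This bounds $\dot{\hat w}=\Pi(\omega_0-\omega_q)/h$. Finally, take $\chi=\Pi\,\varphi*(\nu-\nu(0))$, for which $\dot\chi=\Pi\,\varphi*\dot\nu$.
\end{proof}

\subsection{Performance under the near-optimal controller}

\begin{theorem}\label{thm_perf}
Under Assumption \ref{ass}, there is $c_1\ge1$ such that the following holds. Let $q\ge1$, $k\ge c_0q^3$, $r\ge c_0\ln k$ and $h=q^2/k$. For all $x_0$ and $w\in\range(C)$, the controller $\cK_{k,q,r}$ satisfies
\begin{equation}\label{eq_gapbound}
\Big|G(x_0,w)-\frac h6\norm{Fw}_R^2\Big|\le\frac{c_1h}{q}\big(\norm{x_0}^2+\norm{w}^2\big),
\end{equation}
and its noise gain satisfies
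\begin{equation}\label{eq_noisebound}
\cN(\cK_{k,q,r})\le\frac1h\Big(2\gamma+\frac{c_1}q\Big).
\end{equation}
\end{theorem}
\begin{proof}
Note that $qh\le1$ and $kh=q^2$.

First let $\nu=0$ and $\varrho^2=\norm{x_0}^2+\norm{w}^2$. Then $\norm{e(0)}$, $\norm{\tilde x(0)}$ and $\Ln{\tilde w}{2}$ are at most $c\varrho$. Lemmas \ref{lem_track} and \ref{lem_obs} give
\[
\Ln{\varepsilon}{2}\le c\big(k^{-1/2}+k^{-1}h^{-1/2}\big)\varrho\le c\sqrt h\,\varrho/q .
\]
By \eqref{eq_v}, $v=-ER^{1/2}Fw+\varepsilon$, and the first term has $\mathcal{L}_2$ norm at most $\gamma\sqrt{2h}\,\varrho$. Expanding the square, we get
\[
\big|\Ln{v}{2}^2-\Ln{E}{2}^2\norm{Fw}_R^2\big|\le ch\varrho^2/q .
\]
Now \eqref{eq_gapbound} follows from \eqref{eq_E} and Lemma \ref{lem_gap}.

For the noise gain, linearity allows us to take $x_0=w=0$ and $\Ln{\nu}{\infty}\le1$. On each finite interval, $u$ depends continuously on $\nu$ in the supremum norm, so we may take $\nu$ continuously differentiable. Here $e(0)=0$ and $\tilde x(0)=0$. Lemmas \ref{lem_track} and \ref{lem_obs} give
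\[
\Ln{\varepsilon}{\infty}\le c+\frac ck\Big(\frac2h+L+\frac2h(2\ell+L)\Big)\le\frac{c}{qh}.
\]
By \eqref{eq_xt} and \eqref{eq_v}, the signal $x'=x-BF\chi$ starts at zero and obeys
\[
\dot x'=Mx'+MBF\chi+BF(\hat w-\dot\chi)+BR^{-1/2}\varepsilon .
\]
Since $BF=WM^{-T}P$ has norm at most $c$, we obtain $\Ln{x}{\infty}\le c/(qh)$. Finally, $\hat w\in\range(C)$, so
\[
\norm{u}_R\le\gamma\norm{\hat w}+c\norm{x}+\norm{\varepsilon}\le\frac{2\gamma}h+\frac c{qh}.\qedhere
\]
\end{proof}

For $q=1$, \eqref{eq_gapbound} gives $G\le c(\norm{x_0}^2+\norm{w}^2)/k$. This is the inverse law of \cite{li}, now for a distributed controller and under Assumption \ref{ass} alone. For general $q$, multiplying the two bounds gives $\cN\Delta\le\gamma^3/3+c/q$.

\subsection{Performance under an arbitrary controller}
We next show that the constant $\gamma^3/3$ cannot be lowered. For a short time, a small noise hides the difference between the disturbances $w$ and $-w$, although their optimal inputs differ by about $2Fw$.

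\begin{theorem}\label{thm_lower}
Under Assumption \ref{ass}, every admissible controller $\cK$ with finite noise gain satisfies
\[
\Delta(\cK)\ge\frac{\gamma^3}{3(\cN(\cK)+c)} .
\]
\end{theorem}
\begin{proof}
We may assume $\gamma>0$. Put $g=\cN(\cK)+2\gamma$. Let $(x,u)$ and $(x',u')$ be the noise-free closed-loop trajectories for data $(x_0,w)$ and $(x_0',w')$. Fix $t\geq 0$, let
\[
\nu(s)=e^{As}(x_0-x_0')+\int_0^se^{A\sigma}(w-w')d\sigma,\quad s\le t,
\]
and keep $\nu$ constant after $t$. On $[0,t]$, the pair $(x-\nu,u)$ solves the closed loop with data $(x_0',w',\nu)$, because its measurement is $x$. By uniqueness and Definition \ref{def_adm},
\begin{equation}\label{eq_indist}
\norm{u(s)-u'(s)}_R\le g\max_{[0,t]}\norm{\nu},\qquad s\le t .
\end{equation}

Choose a unit vector $w\in\range(C)$ with $\norm{Fw}_R=\gamma$. For $|\theta|\le1$, let $x^\pm_\theta,u^\pm_\theta,v^\pm_\theta$ be the noise-free signals for the initial state $\theta w$ and the disturbance $\pm w$. By \eqref{eq_indist}, their values at each time are continuous in $\theta$. They are measurable in time, and hence jointly measurable. Lemma \ref{lem_gap} gives $\Ln{v^\pm_\theta}{2}^2\le2\Delta(\cK)$.

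Let $0\le t\le2\gamma/g\le1$ and $-1\le\theta\le1-t$. Apply \eqref{eq_indist} to the data $(\theta w,w)$ and $((\theta+t)w,-w)$. For $s\le t$,
\[
\norm{\nu(s)-(2s-t)w}\le3t(e^{Lt}-1)\le ct^2,
\]
so $\norm{\nu(s)}\le t+ct^2$. Since $gt\le2\gamma\le c$, we obtain
\[
\norm{u^+_\theta(s)-u^-_{\theta+t}(s)}_R\le(g+c)t\le c,\qquad s\le t.
\]
Variation of constants then gives $\norm{x^+_\theta(t)-x^-_{\theta+t}(t)}\le ct$. The feedforward terms in $v^+_\theta$ and $v^-_{\theta+t}$ differ by a vector of norm $2\gamma$. Thus, for some $g'=g+c$,
\[
\norm{v^+_\theta(t)-v^-_{\theta+t}(t)}\ge2\gamma-g't .
\]
Let $\tau=2\gamma/g'\le1$. For $t\le\tau$, it follows that
\[
\norm{v^+_\theta(t)}^2+\norm{v^-_{\theta+t}(t)}^2\ge\tfrac12(2\gamma-g't)^2 .
\]
Integrate over $t\in[0,\tau]$ and $\theta\in[-1,1-\tau]$. In the second term, take $\theta+t\in[-1,1]$ as the new variable. By Tonelli's theorem, each term on the left contributes at most $4\Delta(\cK)$. Therefore
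\[
\Delta(\cK)\ge\Big(1-\frac\tau2\Big)\frac{\gamma^3}{3g'}\ge\frac{\gamma^3}{3g'(1+\tau)}=\frac{\gamma^3}{3(g'+2\gamma)} .
\]
Since $g'+2\gamma\le\cN(\cK)+c$, the claim follows.
\end{proof}

Theorems \ref{thm_perf} and \ref{thm_lower} combine into the main result.

\begin{theorem}\label{thm_main}
Under Assumption \ref{ass}, there is $c_2$ such that, for every $g\ge c_2$,
\begin{equation}\label{eq_main}
\Big|\Delta^*(g)-\frac{\gamma^3}{3g}\Big|\le\frac c{g^2}.
\end{equation}
Moreover, for every integer $1\le q\le g/c_2$, there are $k\le g^4$ and $r\le c\ln g$ such that the distributed controller $\cK_{k,q,r}$ achieves \textbf{P1} and
\begin{equation}\label{eq_main2}
\cN(\cK_{k,q,r})\le g,\qquad\Delta(\cK_{k,q,r})\le\frac{\gamma^3}{3g}+\frac c{qg}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem_unif}, we can choose $c_2\ge c_0(2\gamma+c_1)$ depending only on $L$. Set
\[
h=\frac{2\gamma+c_1/q}{g},\qquad k=\frac{q^2}h,\qquad r=\lceil c_0\ln k\rceil .
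\]
Then $c_0qh\le c_2q/g\le1$, so $k\ge c_0q^3$. Also $k\le q^3g\le g^4$, so $r\le c\ln g$. Theorem \ref{thm_stab} gives \textbf{P1}. Theorem \ref{thm_perf} gives $\cN\le g$ and $\Delta\le h(\gamma^2/6+2c_1/q)$, which implies \eqref{eq_main2}. The choice $q=\lfloor g/c_2\rfloor$ proves the upper bound in \eqref{eq_main}, and Theorem \ref{thm_lower} proves the lower bound.
\end{proof}

For $\gamma>0$, any choice with $q\to\infty$ thus achieves \textbf{P2}. With $q=\lceil\ln g\rceil$, node $i$ stores and sends $O(n_i\ln g)$ scalars. With $q$ of order $g$, the gap is within $O(g^{-2})$ of the optimum; the local memory is then $O(n_ig)$, and the communication is still $O(n_i\ln g)$.

\subsection{Discussion}
We first show that the logarithmic number of signals is necessary for LTI controllers. Consider a path of $N=2N_0$ scalar nodes with
\begin{equation}\label{eq_path}
\begin{gathered}
A=-I,\qquad B=C=R=I,\\
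Q=\operatorname{tridiag}(-1,2,-1).
\end{gathered}
\end{equation}
Condition \eqref{eq_L} holds for every $N$ with $X_o=X_c=I$ and $L=4$.

Consider an admissible controller formed by a well-posed interconnection of two finite-dimensional LTI systems, one for each half of the path, both initially at rest when $x_\nu(0)=0$. We say that it \emph{uses $b$ signals} if the part that controls the right half has access only to the measurements of that half and to $b$ scalar signals from the other part. No restriction is placed on its order, its gain, or the information available to the left part.

\begin{theorem}\label{thm_comm}
If an LTI controller $\cK$ for \eqref{eq_path} uses $b<N_0$ signals, then $\Delta(\cK)\ge10^{-9b-5}$.
\end{theorem}

The proof is in the Appendix. A gap $\Delta\le\epsilon$ therefore requires
\[
b\ge\min\Big\{N_0,\ \frac{\log_{10}(1/\epsilon)-5}{9}\Big\}.
\]
For $\epsilon$ of order $1/g$ and long paths, this matches the order of the $4r+9=O(\ln g)$ signals used in Theorem \ref{thm_main}. We make no such claim for time-varying or nonlinear controllers, which may multiplex a link.

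\begin{remark}
The result of \cite{li} needs no lower threshold on the gain, whereas Theorem \ref{thm_stab} does. The threshold comes from generating $K$ and $F$ dynamically. In a centralized implementation, one can instead apply $u=-Kx_\nu+F\hat w$ with the observer \eqref{eq_obs}. For $\nu=0$ we then have $\varepsilon=0$. The loop is a cascade of stable systems for every $\ell>0$, and its gap is exactly $\frac12\Ln{E}{2}^2\norm{Fw}_R^2$, which is proportional to $1/\ell$ for fixed $q$.
\end{remark}

\section{Case Study}
The following examples are evaluated analytically. In the first two, we compare with the controller of \cite{li}, started from $y(0)=\lambda(0)=0$. Without noise, it realizes
\begin{equation}\label{eq_li}
\begin{aligned}
\dot y&=-K^y(Qy+A^T\lambda),\\
\dot\lambda&=K^\lambda(Ay-W\lambda+w),\\
u&=-K(x-y)-R^{-1}B^T\lambda .
\end{aligned}
\end{equation}

\subsection{An integrator}
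Let $A=0$ and $B=C=Q=R=1$, so that $K=1$, $F=-1$ and $\gamma=1$. With $K^\lambda=\kappa$, we have $y\equiv0$, and \eqref{eq_li} is implemented as
\[
u=-x_\nu-\kappa\Big(x_\nu-x_\nu(0)+\int_0^tx_\nu\,ds\Big).
\]
Without noise, $v=e^{-\kappa t}w$, so $\Delta=1/(4\kappa)$. The transfer function from $\nu$ to $u$ is
\[
-\frac{s((1+\kappa)s+\kappa)}{(s+1)(s+\kappa)} .
\]
It equals $-(1+\kappa)$ at infinity and $0$ at the origin. Its impulse response therefore has total mass at least $2(1+\kappa)$ in absolute value, and $\cN\ge2(1+\kappa)$. Thus $\cN\Delta>1/2$ for every choice of gains, while $g\Delta^*(g)\to1/3$.

\subsection{A double integrator}
Let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},
\]
with $C=I$ and $R=1$. Assumption \ref{ass} holds, $K=[1\ \ \sqrt2]$ and $F=-[\sqrt2\ \ 1]$. For any positive diagonal gains, \eqref{eq_li} contains the undamped oscillator
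\[
\dot y_2=-K^y_{22}\lambda_1,\qquad\dot\lambda_1=K^\lambda_{11}(y_2+w_1).
\]
Hence \cite[Assumption 2]{li} fails. The signal $v$ equals $\sqrt2(y_2+w_1)$ plus a decaying term, so the gap is infinite when $w_1\ne0$. Theorem \ref{thm_main} applies with $\gamma=\sqrt3$ and gives $\Delta^*(g)=\sqrt3/g+O(g^{-2})$.

\subsection{Power networks of arbitrary size}
Consider the swing equations $\ddot\theta=-\mathcal{Y}\theta-D\dot\theta+u+d$, where $\mathcal{Y}$ is a weighted graph Laplacian and $D$ is diagonal. Let $x=\col(\theta,\dot\theta)$, $Q=I$ and $R=I$. Unlike in the case study of \cite{li}, the angles are penalized. Put
\[
X_1=\begin{bmatrix}2I&-I\\-I&2I\end{bmatrix},\qquad a=6\norm{A}.
\]
The matrix $AX_1+X_1A^T$ has norm at most $a$ and upper left block $-2I$. Therefore
\[
AX_1+X_1A^T\preceq\operatorname{diag}\big(-I,(a^2+a)I\big).
\]
As $W=\operatorname{diag}(0,I)$, condition \eqref{eq_L} holds with $L=a^2+a+1$, $X_c=X_1/L$ and $X_o=0$. Given bounds on the damping and the weighted degrees, the same parameters $k,q,r$ and the same constants in Theorem \ref{thm_perf} thus serve all such networks, whatever their size and topology.

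\section{Conclusion}
For stabilizable and detectable linear systems with an unknown constant disturbance, the best worst-case overtaking gap at noise gain $g$ is $\gamma^3/(3g)+O(g^{-2})$. A distributed LTI controller achieves this expansion and the optimal steady state with $O(\log g)$ signals per local state on each link, and this order is necessary for LTI controllers on long paths. The analysis assumes an exact model, state measurements and ideal links, and it lets the internal rate $k$ grow polynomially in $g$. Link delays, output feedback and time-varying disturbances are not covered.

\section*{Appendix}
\subsubsection*{Proof of Theorem \ref{thm_comm}}
For system \eqref{eq_path}, put $\Lambda=(I+Q)^{1/2}$ and $Y=\Lambda^{-1}(I+\Lambda)^{-1}$. Let $\tilde Y$ be the lower left block of $Y$ with its rows reversed, that is, $\tilde Y_{ji}=Y_{N+1-j,\,i}$ for $1\le i,j\le N_0$. We first show that $\tilde Y$ is not too close to a matrix of rank $b$.

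\begin{lemma}\label{lem_rank}
For $0\le b<N_0$, there is a subspace of $\mathbb{R}^{N_0}$ of dimension $b+1$ on which
\[
a^T\tilde Ya\ge\frac{28224^{-b}}{446}\norm{a}^2 .
\]
\end{lemma}
\begin{proof}
For $\sigma>0$ we have
\[
\frac1{\sigma(1+\sigma)}=\frac2\pi\int_0^\infty\frac{d\omega}{(\sigma^2+\omega^2)(1+\omega^2)} .
\]
We apply this identity to $\Lambda$. Note that $\Lambda^2+\omega^2I=\operatorname{tridiag}(-1,\mu,-1)$ with $\mu=3+\omega^2$. Define $D_0=1$, $D_1=\mu$ and $D_{j+1}=\mu D_j-D_{j-1}$. By Cramer's rule, the $(i,j)$ entry of the inverse of this tridiagonal matrix is $D_{i-1}D_{N-j}/D_N$ for $i\le j$. With $p_a=\sum_ia_iD_{i-1}$, it follows that
\begin{equation}\label{eq_gram}
a^T\tilde Ya=\frac2\pi\int_0^\infty\frac{p_a(\mu)^2}{D_N(\mu)}\,\frac{d\omega}{1+\omega^2},
\end{equation}
and the integrand is nonnegative.

The $D_j$ are the Chebyshev polynomials of the second kind in $\mu/2$. They are orthonormal for the probability measure $d\varsigma=(2\pi)^{-1}\sqrt{4-\mu^2}\,d\mu$ on $[-2,2]$. Take the subspace of all $a$ such that $p_a=D_{N_0-1-b}\,p$ for a polynomial $p$ of degree at most $b$. It has dimension $b+1$, and on it
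\[
\norm{a}^2=\int D_{N_0-1-b}^2\,p^2\,d\varsigma\le\max_{[-2,2]}p^2 .
\]

Expand $p$ in the Legendre polynomials $\mathcal{P}_j(\mu-5)$ on $[4,6]$. Laplace's integral formula gives $|\mathcal{P}_j(t)|\le(2|t|)^j$ for $|t|\ge1$, so $|\mathcal{P}_j(\mu-5)|\le14^j$ on $[-2,2]$. By the Cauchy--Schwarz inequality and $b+1\le2^b$,
\begin{equation}\label{eq_leg}
\norm{a}^2\le\sum_{j=0}^b\frac{2j+1}2\,196^j\int_4^6p^2d\mu\le\frac{784^b}2\int_4^6p^2d\mu .
\end{equation}

For $\mu\in[4,6]$, write $\mu=\rho+1/\rho$ with $3\le\rho\le6$. Then $D_j=\rho^j+\rho^{j-2}+\dots+\rho^{-j}$ lies between $\rho^j$ and $\frac98\rho^j$. Hence $D_{N_0-1-b}^2/D_N\ge\frac89\,36^{-b-1}$. On this interval $1\le\omega\le\sqrt3$, so
\[
\frac2\pi\frac{d\omega}{1+\omega^2}=\frac{d\mu}{\pi\omega(1+\omega^2)}\ge\frac{d\mu}{22}.
\]
Restricting \eqref{eq_gram} to this interval and using \eqref{eq_leg}, we obtain
\[
a^T\tilde Ya\ge\frac1{22}\cdot\frac89\cdot36^{-b-1}\cdot\frac{2}{784^b}\norm{a}^2,
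\]
which implies the claim.
\end{proof}

We now prove the theorem. Let $x_0=0$, $\nu=0$ and $w=\col(a,0)$ with $a\in\mathbb{R}^{N_0}$. The Laplace transform of the right half of $x$ is $\Gamma(s)a$ for a rational matrix $\Gamma$. The right half of the plant, together with its controller, is an LTI system that starts at rest and is driven only by the $b$ incoming signals. Thus $\Gamma$ is a product of rational matrices of sizes $N_0\times b$ and $b\times N_0$, and its minors of order $b+1$ vanish identically. Since $x$ is bounded, $\Gamma$ has no pole at $s=1$. Hence $\operatorname{rank}\Gamma(1)\le b$, and the subspace of Lemma \ref{lem_rank} contains a unit vector $a$ with $\Gamma(1)a=0$. We fix this $a$.

For \eqref{eq_path}, we have $P=\Lambda-I$, $M=-\Lambda$ and $\bar x=\Lambda^{-2}w$. So \eqref{eq_xt} reads $\dot x=-\Lambda x+\Lambda^{-1}w+v$, and
\[
\int_0^\infty e^{-t}x\,dt=Yw+(I+\Lambda)^{-1}\int_0^\infty e^{-t}v\,dt .
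\]
The last $N_0$ entries of the left side vanish. Also $\norm{(I+\Lambda)^{-1}}\le1/2$, and the last integral has norm at most $\Ln{v}{2}/\sqrt2\le\sqrt{\Delta(\cK)}$. Therefore
\[
\tfrac12\sqrt{\Delta(\cK)}\ge\norm{\tilde Ya}\ge a^T\tilde Ya\ge\frac{28224^{-b}}{446}.
\]
Since $28224^2<10^9$ and $4/446^2>10^{-5}$, we conclude that $\Delta(\cK)\ge10^{-9b-5}$. \hfill$\square$

\end{document}
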